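# Learning first-order definable concepts over nowhere dense structures in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that learn first-order definable concepts while exploring the background structure only by following links from the examples. Sublinear algorithms of this kind were known for structures of small degree. We show that on every nowhere dense class, for instance on trees or planar graphs of arbitrary degree, $k$-ary concepts can be agnostically PAC-learned in time $O(n^{k/(k+1)+\eta})$ for every $\eta>0$. There is no preprocessing, and the hypotheses can be evaluated within the same time bound. The exponent $k/(k+1)$ is optimal for every $k$, already on trees. On every subgraph-closed class that is not nowhere dense, linear time is necessary. Both lower bounds are unconditional.

## 1 Introduction

How much of a large structure does one have to see in order to learn a query over it? We study this question in the framework of Grohe and Turán [15]. The data are stored in a finite *background structure* $B$ with universe $V$ of size $n$, and the instances to be classified are the tuples in $V^k$. A first-order formula $\varphi(\bar x;\bar y)$ and a tuple $\bar v\in V^\ell$ of *parameters* define a *concept* $[\![\varphi(\bar x;\bar v)]\!]^B:V^k\to\{0,1\}$, which maps $\bar u$ to $1$ exactly if $B\models\varphi(\bar u;\bar v)$. A learner sees labelled random instances and has to predict the labels of new ones.

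Grohe and Ritzert [13] discovered that this can be done without reading $B$. Their algorithm has only *local access*: it starts at the examples and follows links. If the degree of $B$ is polylogarithmic, then both learning and evaluating the hypothesis take polylogarithmic time. They asked whether sublinear time can also be achieved on classes such as trees and planar graphs, and which access model suits sparse structures of large degree. They expected a negative answer for most such classes. Later work supported this view with linear lower bounds for consistent learning [2, 10, 12], and turned to algorithms that first process the whole structure.

There is a clear obstacle. When the degree is large, even a known formula cannot be evaluated in sublinear time. But predicting a formula can be easier than evaluating it.

**Example 1.1.** Let $B$ be a disjoint union of stars with some red leaves, and let $\varphi(x)$ say that $x$ has a red neighbour. Evaluating $\varphi$ at the centre of a star may require looking at all its leaves, and there may be $\Omega(n)$ of them. However, at most $\sqrt n$ stars have more than $\sqrt n$ leaves. After $\sqrt n/\epsilon$ examples, the centres of large stars that we have not yet seen have expected total probability at most $\epsilon$, whatever the distribution is. So we can remember the labels of the large stars and inspect the small ones. ⌟

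We show that examples can replace exploration in this way for all first-order formulas on all nowhere dense classes, and we determine the exponent of the resulting running time.

### 1.1 Our results

Fix a relational vocabulary $\rho$ and numbers $k\ge1$ and $\ell,q$. Let $\mathcal C$ be the set of concepts over $B$ defined by formulas of quantifier rank at most $q$ with $k$ instance variables and $\ell$ parameters. We use Haussler's agnostic version [17] of probably approximately correct (PAC) learning. Examples are drawn independently from an unknown distribution $\mathcal D$ on $V^k\times\{0,1\}$, and the error of a hypothesis $H$ is $\operatorname{err}_{\mathcal D}(H):=\Pr_{(\bar u,c)\sim\mathcal D}(H(\bar u)\ne c)$.

A learning algorithm receives $n,\epsilon,\delta$, may draw examples at one step each, and has local access to $B$. It *learns $\mathcal C$ in time $\mathfrak t$* if the following hold for every $\mathcal D$.

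1. Within $\mathfrak t$ steps it returns a description of a function $H:V^k\to\{0,1\}$ such that, with probability at least $1-\delta$,
$$\operatorname{err}_{\mathcal D}(H)\le\min_{C\in\mathcal C}\operatorname{err}_{\mathcal D}(C)+\epsilon .$$
2. A fixed deterministic algorithm with local access computes $H(\bar u)$ from this description and $\bar u$ within $\mathfrak t$ steps.

This differs from [13] in two respects. The list of neighbours of an element can be read one entry at a time. Moreover, learning is improper: the hypothesis need not be a formula. Our hypotheses consist of stored examples and a random seed.

**Theorem 1.2.** *Let $\mathcal G$ be a nowhere dense class of graphs, let $\rho,k,\ell,q$ be as above, and let $\eta>0$. There is an algorithm that learns $\mathcal C$ over all $\rho$-structures with Gaifman graph in $\mathcal G$ in time*
$$O\big(n^{\frac{k}{k+1}+\eta}\big)\cdot\big(1/\epsilon+\log(1/\delta)\big)^{O(1)} .$$

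The exponent of $n$ does not depend on the class, the quantifier rank or the number of parameters. In particular, every first-order property of vertices of a planar graph can be learned in time $O(n^{1/2+\eta})$. The exponent cannot be improved for any $k$.

**Theorem 1.3.** *For all $k\ge1$ and $\eta>0$ there is a first-order formula $\varphi(x_1,\dots,x_k)$ whose concept cannot be learned over coloured trees, with $\epsilon=\delta=1/10$, in time $O(n^{\frac k{k+1}-\eta})$.*

Nor can nowhere denseness be relaxed for subgraph-closed classes.

**Theorem 1.4.** *Let $\mathcal G$ be closed under subgraphs and not nowhere dense. There is a first-order formula $\varphi(x)$ whose concept cannot be learned over coloured graphs from $\mathcal G$, with $\epsilon=\delta=1/100$, in time $o(n)$. This holds already for graphs with $O(n)$ edges.*

Both lower bounds count only examples and queries. They hold even though the formula is known, has no parameters, and labels all examples correctly.

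**Corollary 1.5.** *For a subgraph-closed class $\mathcal G$ the following are equivalent.*

1. *$\mathcal G$ is nowhere dense.*
2. *For all fixed $\rho,k,\ell,q,\epsilon,\delta$, the class $\mathcal C$ can be learned over $\mathcal G$ in time $o(n)$.*
3. *The same is possible in time $O(n^{\frac k{k+1}+\eta})$ for every $\eta>0$.*

The proof of Theorem 1.2 has three steps. In Section 3 we replace the degree by a locally computable *weight*, which measures the cost of exploring around a vertex. Vertices of weight above a threshold $\tau$ play the role of the large stars. In Section 4 we partition $V$ into about $n/\tau$ parts, each close to only a few such vertices, so that the part of a given vertex can be found in time about $\tau$. In Section 5 we classify an instance using only the examples whose entries lie in the same $k$ parts. This needs about $(n/\tau)^k$ examples, and the two costs balance at $\tau=n^{k/(k+1)}$. The main difficulty is that we can afford to explore around only a handful of the examples, so the relevant ones must be found without exploring around the others.

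### 1.2 Related Work

Van Bergerem [2] extended the algorithm of [13] to a logic with counting, still for small degree. He also showed that, without a degree bound, no sublinear algorithm with local access can always return a formula consistent with the examples. Grohe, Löding and Ritzert [12] and Grienenberger and Ritzert [10] proved similar bounds for strings and trees with their order relations, and gave fast learners that use an index built in linear time. These lower bounds restrict the form of the hypothesis and do not conflict with Theorem 1.2. Our trees carry only the edge relation and colours.

The closest positive result is the fixed-parameter tractable agnostic learner for nowhere dense classes of van Bergerem, Grohe and Ritzert [3]. Recent work [4, 5] covers a counting extension of first-order logic after almost linear preprocessing. These algorithms return formulas, which ours does not, but they read the entire structure. Mock and Rossmanith [19] recently characterised nowhere denseness by the query complexity of a different problem, testing subgraph freeness.

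We borrow several ideas. Fitting a model near each test instance goes back to Bottou and Vapnik [6]. Lemma 3.1 is a bounded-radius variant of the local cut algorithms of Forster et al. [8]. Section 4 gives local access to a version of the fraternal augmentations of Nešetřil and Ossona de Mendez [20], and is in the spirit of the partition oracles for bounded degree of Hassidim et al. [16]. Counting types through separators of bounded size follows Pilipczuk, Siebertz and Toruńczyk [22]. The game in Section 6.1 resembles the semi-random graph process, where a similar threshold is known for fixed subgraphs [1].

## 2 Background from Logic and Graph Theory

### 2.1 Structures

Structures are finite and relational. The *Gaifman graph* $G$ of $B$ has vertex set $V$, and two distinct elements are adjacent if they occur together in a tuple of some relation. We write $B[X]$ for the substructure induced on $X$. For $Y\subseteq V$, let $N_p^{G-Y}(\bar u)$ be the set of vertices that can be reached from an entry of $\bar u$ by a path of length at most $p$ that avoids $Y$.

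Elements have *names* of $O(\log n)$ bits, and each has an adjacency list in an arbitrary fixed order. An algorithm with *local access* may ask whether a tuple belongs to a relation, what the degree of an element is, and what its $i$th neighbour is. These are the standard queries for graphs of unbounded degree [18]. Queries may involve only elements that occurred in an example, in the instance to be classified, or in an earlier answer. Uniform random choices are made from fair coins by rejection sampling.

### 2.2 Nowhere Dense Classes

A class $\mathcal G$ is *nowhere dense* [21] if for every $p$ there is an $h$ such that no graph in $\mathcal G$ has a subgraph obtained from $K_{h,h}$ by replacing the edges with internally disjoint paths of length at most $p$. Closing under subgraphs preserves this property, so we assume that $\mathcal G$ is subgraph-closed. We use two known theorems. The first is the bound on weak colouring numbers.

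**Theorem 2.1** ([21, 23]). *Let $\mathcal G$ be nowhere dense, $p\ge1$ and $\alpha>0$. There is a constant $c$ such that every $n$-vertex graph in $\mathcal G$ has a linear order of its vertices with the following property. For every $v$, there are at most $cn^\alpha$ vertices $y$ such that some path of length at most $p$ from $v$ to $y$ has $y$ as its largest vertex.*

**Corollary 2.2.** *Let $s:=\lceil cn^\alpha\rceil$. Then $G$ has at most $sn$ edges, and there are sets $A_v\subseteq V\setminus\{v\}$ of size at most $s$ such that every vertex lies in $N_p^{G-A_v}(v)$ for at most $s$ vertices $v$.*

*Proof.* Each vertex has at most $s$ larger neighbours, which bounds the number of edges. Let $A_v$ consist of the vertices $y\neq v$ counted for $v$ in the theorem. A path of length at most $p$ from $v$ that avoids $A_v$ contains no vertex larger than $v$, because the first one would lie in $A_v$. So if $u\in N_p^{G-A_v}(v)$, then $v$ is counted for $u$. ∎

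**Theorem 2.3** (Grohe, Kreutzer and Siebertz [11]; see also [14, Theorem 9.1]). *Let $\mathcal G$ be nowhere dense. For every first-order sentence and every $\alpha>0$, one can decide in time $O(n^{1+\alpha})$ whether the sentence holds in a given $n$-element structure with Gaifman graph in $\mathcal G$.*

### 2.3 Locality and Types

The type $\operatorname{tp}_p(B,\bar u)$ is the set of formulas of quantifier rank at most $p$ that $\bar u$ satisfies in $B$. For a fixed vocabulary, rank and tuple length there are finitely many types, and each is determined by finitely many formulas. A formula is *$r$-local* if, in every structure, its truth value at a tuple is the same as in the substructure induced on the $r$-neighbourhood of that tuple. Gaifman's theorem [9] implies that every formula of quantifier rank $p$ is equivalent to a Boolean combination of sentences and $7^p$-local formulas.

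From now on let $r:=7^{q+\ell}$. For $Y\subseteq V$, let $\bar y$ list $Y$ by increasing name, and define the *local type of $\bar u$ over $Y$* as
$$\operatorname{ltp}_{p}(\bar u/Y):=\operatorname{tp}_{p}\big(B[N_r^{G-Y}(\bar u)\cup Y],\bar u\bar y\big).$$
In the next lemma it is important that $r$ does not depend on the size of $Y$.

**Lemma 2.4.** *For every $s$ there is a $q^*$, depending only on $\rho,k,\ell,q,s$, such that the following holds. Let $|Y|\le s$ and $C=[\![\varphi(\bar x;\bar v)]\!]^B\in\mathcal C$. If $\operatorname{ltp}_{q^*}(\bar u/Y)=\operatorname{ltp}_{q^*}(\bar u'/Y)$ and no entry of $\bar v$ lies in $N_r^{G-Y}(\bar u\bar u')$, then $C(\bar u)=C(\bar u')$.*

*Proof.* Define a structure $B'$ on $V$ as follows. For each relation of $B$ and each way of filling a proper subset of its positions with entries of $\bar y$, take the resulting relation on $V\setminus Y$. Add a singleton unary relation for each entry of $\bar y$ and of $\bar v$. The Gaifman graph of $B'$ is $G-Y$ together with isolated vertices for $Y$.

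The relations of $B$ have quantifier-free definitions in $B'$, in which the facts inside $Y$ are hard-wired. Quantifying the marked parameters, we obtain a definition of $C$ in $B'$ of rank at most $q+\ell$. It comes from a finite set of formulas that depends only on $\rho,k,\ell,q,s$. Apply Gaifman's theorem and replace the sentences by their truth values. Then $C$ is defined in $B'$ by an $r$-local formula $\chi(\bar x)$ of rank at most some $q^*$, depending only on the same data.

Let $N:=N_r^{G-Y}(\bar u)$. By locality, $C(\bar u)=1$ exactly if $B'[N\cup Y]\models\chi(\bar u)$. If $N$ contains no parameter, then $B'[N\cup Y]$ is defined in $(B[N\cup Y],\bar y)$ by quantifier-free formulas that do not depend on $\bar u$. So $\operatorname{ltp}_{q^*}(\bar u/Y)$ determines $C(\bar u)$. ∎

## 3 Weights

In Sections 3–5 we fix $\mathcal G,\rho,k,\ell,q$ and a structure $B$ with Gaifman graph $G\in\mathcal G$. We may assume $\ell\ge1$, $n\ge2$ and $\epsilon\le1$. Let $R:=2^r$, and let $\gamma\in(0,1)$ be a constant to be chosen at the end. We write
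$$X\lesssim Y\quad\text{for}\quad X\le c\,(n^\gamma/\epsilon)^a\,Y,$$
where $a$ depends only on $\mathcal G,\rho,k,\ell,q$, and $c$ may also depend on $\gamma$. The exponent $a$ never depends on $\gamma$. The notation absorbs logarithmic factors, including the cost of dictionaries. All constants are built into the algorithms.

The *volume* of $X\subseteq V$ is $\operatorname{vol}(X):=\sum_{x\in X}(1+\deg x)$, with degrees always taken in $G$.

**Lemma 3.1.** *There is a deterministic procedure $\operatorname{Sep}(v,p,s,b)$, for positive integers $p,s,b$, that runs in time $\lesssim sb$ with local access. It either fails or returns a set $Z\not\ni v$ with $|Z|\le2ps^2$ and $\operatorname{vol}(N_p^{G-Z}(v))\le2b$. It succeeds whenever there is a set $Z^*\not\ni v$ with $|Z^*|\le s$ and $\operatorname{vol}(N_p^{G-Z^*}(v))\le b$.*

*Proof.* Start with $Z=\emptyset$ and perform up to $s+1$ rounds. In each round, run a breadth-first search of depth $p$ from $v$ in $G-Z$, and interrupt it as soon as the discovered vertices have volume more than $2b$. If it is not interrupted, return $Z$. Otherwise, let $b'>2b$ be the volume of the search tree, and add to $Z$ every vertex other than $v$ whose subtree has volume at least $b'/(2s)$. There are at most $2s$ such vertices at each depth. This gives the bounds on size and time.

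Suppose that $Z^*$ exists and a search is interrupted. The vertices whose tree path avoids $Z^*$ have volume at most $b<b'/2$. So some vertex of $Z^*$ has a subtree of volume at least $b'/(2s)$ and is newly added to $Z$. This can happen at most $s$ times. ∎

Given a function $\nu:V\to\mathbb N$ and $\beta\ge\nu(v)$, let $L_\beta(v)$ be the set of endpoints of paths of length at most $R$ from $v$ on which all vertices, except possibly the last, have $\nu$-value at most $\beta$.

**Lemma 3.2.** *There is a weight function $\nu$ on $V$, whose values are powers of two below $2n^2$, with the following properties.*

1. *$\deg v\le2\nu(v)$ for all $v$, and $\sum_v\nu(v)\lesssim n$.*
2. *Given $v$ and $\beta\geq 1$, a deterministic algorithm with local access decides whether $\nu(v)\le\beta$, and if so finds $\nu(v)$, in time $\lesssim\min(\nu(v),\beta)$.*
3. *If $\beta\ge\nu(v)$, then $\sum_{u\in L_\beta(v)}\min(\nu(u),\beta)\lesssim\beta$.*

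*Proof.* Let $\lambda$ be a power of two with $n^\gamma\le\lambda<2n^\gamma$, and let $J:=\lceil3/\gamma\rceil$. For $0\le j\le J$ put $p_j:=(J-j+1)R$. Apply Corollary 2.2 with $p=p_0$ and $\alpha=\gamma/2^J$ to obtain a number $s_0$ and sets $A_v$. Put $s_{j+1}:=2p_0s_j^2+s_0$. Then $s_j\le(3p_0s_0)^{2^J}=O(n^\gamma)$ for all $j\le J$.

Let $b_j(v)$ be the least power of two $b$ for which $\operatorname{Sep}(v,p_j,s_j,b)$ succeeds, and define
$$\nu(v):=\min_{0\le j\le J}\lambda^jb_j(v).$$
By Lemma 3.1,
$$b_j(v)<2\operatorname{vol}\big(N_{p_j}^{G-Z^*}(v)\big)\quad\text{whenever }v\notin Z^*\text{ and }|Z^*|\le s_j.\tag{3.1}$$
In particular $b_0(v)<2n^2\le\lambda^J$, so the minimum is attained at some $j<J$.

A successful call has $\deg v\le 2b$. Taking $j=0$ and $Z^*=A_v$ in (3.1) gives $\sum_v\nu(v)\le2s_0\operatorname{vol}(V)\lesssim n$. This proves (1). For (2), try $\beta'=1,2,4,\dots$ up to $\beta$, and call $\operatorname{Sep}(v,p_j,s_j,\beta'/\lambda^j)$ for all $j$ with $\lambda^j\le\beta'$. The first $\beta'$ with a successful call is $\nu(v)$.

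*Claim 1. For every $v$ there is a set $Z_v\not\ni v$ with $|Z_v|\lesssim1$ and $\sum_{u\in N_R^{G-Z_v}(v)}\nu(u)\lesssim\nu(v)$.*

*Proof.* Let $j<J$ attain the minimum for $v$, and let $Z_v$ be the set returned by the corresponding call. For $u\in N_R^{G-Z_v}(v)$ put
$$X_u:=N_{p_{j+1}}^{G-(Z_v\cup A_u)}(u).$$
We have $|Z_v\cup A_u|\le s_{j+1}$, so (3.1) gives $\nu(u)\le2\lambda^{j+1}\operatorname{vol}(X_u)$. Since $p_j=p_{j+1}+R$, all sets $X_u$ are contained in $N_{p_j}^{G-Z_v}(v)$, which has volume at most $2b_j(v)$. Since $X_u\subseteq N_{p_0}^{G-A_u}(u)$, each vertex lies in at most $s_0$ of them. Hence the sum is at most $4s_0\lambda^{j+1}b_j(v)=4s_0\lambda\,\nu(v)$. ⌟

To prove (3), start with the set $\{v\}$ and repeat the following $R$ times: add $Z_w$ for every member $w$ with $\nu(w)\le\beta$. The resulting set $X$ has size $\lesssim1$.

Follow a path witnessing $u\in L_\beta(v)$, starting at $w=v$. If $w\ne u$, then $\nu(w)\le\beta$. Either the rest of the path avoids $Z_w$, or we move on to a later vertex that lies in $Z_w$. There are at most $R$ moves. Thus $u\in X$, or $u\in N_R^{G-Z_w}(w)$ for some $w\in X$ with $\nu(w)\le\beta$. Now (3) follows from Claim 1. ∎

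Let $\prec$ order $V$ by increasing weight, with ties broken by name. Let $\operatorname{Reach}(v)$ be the set of all $y$ such that some path of length at most $R$ from $v$ to $y$ has $y$ as its $\prec$-largest vertex. The *cluster* of $y$ is $\operatorname{Cl}(y):=\{v\mid y\in\operatorname{Reach}(v)\}$.

**Corollary 3.3.**

1. *Whether $u\prec v$ can be decided in time $\lesssim\min(\nu(u),\nu(v))$.*
2. *$|\operatorname{Reach}(v)|\lesssim1$ for all $v$.*
3. *For $\beta\ge\nu(v)$, we can compute in time $\lesssim\beta$ the set $L_\beta(v)$, together with the weights and adjacency lists of its vertices of weight at most $\beta$.*
4. *$\operatorname{Cl}(y)$ can be computed in time $\lesssim\nu(y)$.*

*Proof.* For (1), apply Lemma 3.2(2) to both vertices while doubling $\beta$. For (2), the elements of $\operatorname{Reach}(v)$ of weight exactly $\beta$ lie in $L_\beta(v)$. By Lemma 3.2(3) there are $\lesssim1$ of them, and there are $O(\log n)$ possible weights. For (3), use breadth-first search and test the weight of each discovered vertex once. A vertex $u$ costs $\lesssim\min(\nu(u),\beta)$, so Lemma 3.2(3) bounds the total. For (4), apply (3) with $\beta=\nu(y)$ and search from $y$ through the vertices $\prec y$. ∎

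## 4 Partitioning the Structure

Corollary 3.3 lets us move from a vertex to the heavier vertices near it. We also have to move in the other direction, and to explore a small share of the surroundings of a heavy vertex $z$ at proportional cost. Splitting the adjacency list of $z$ is not enough, because many entries may lead to the same expensive region. We therefore make one entry responsible for each region.

### 4.1 Augmentations

We define graphs $G_1\subseteq\dots\subseteq G_r$ on $V$. Every edge $yz$ of these graphs comes with a walk $W(y,z)$ in $G$, and $W(z,y)$ is its reversal. Let $G_1:=G$, with each edge as its own walk.

A *$j$-witness* for distinct vertices $y,z$ is a common neighbour $w$ in $G_j$ with $w\prec y$ and $w\prec z$. We obtain $G_{j+1}$ from $G_j$ by joining all non-adjacent pairs that have a $j$-witness. For such a pair, $W(y,z)$ is $W(y,w)$ followed by $W(w,z)$, where $w$ is the $j$-witness with the least name.

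By induction, the walk of an edge of $G_j$ has length at most $2^{j-1}\le R$, and its inner vertices precede both ends. Let $N_j(z)$ be the set of neighbours of $z$ in $G_j$, and let $\operatorname{Up}_j(z):=\{y\in N_j(z)\mid y\succ z\}$. Then $\operatorname{Up}_j(z)\subseteq\operatorname{Reach}(z)$ and $N_j(z)\subseteq L_{\nu(z)}(z)$. Hence
$$|\operatorname{Up}_j(z)|\lesssim1\qquad\text{and}\qquad\sum_{y\in N_j(z)}\min(\nu(y),\nu(z))\lesssim\nu(z).\tag{4.1}$$
Conversely, if the inner vertices of a path of length at most $j$ precede both of its (distinct) ends, then the ends are adjacent in $G_j$. This follows by induction, splitting the path at its largest inner vertex.

A *port* of $z$ is a pair $e=(z,u)$, where $u$ is a neighbour of $z$ in $G$. Let $D_j(e)$ be the set of all $y\in N_j(z)$ such that $W(z,y)$ begins with $z,u$. These sets partition $N_j(z)$.

**Lemma 4.1.** *Let $j\le r$. Then $|D_j(e)|\lesssim1$ for every port $e$. There is a randomised algorithm with local access that always correctly computes $D_j(e)$ and the associated walks, and whose expected running times, summed over the ports of a vertex $z$, are $\lesssim\nu(z)$. Consequently, $\operatorname{Up}_j(z)$ and its walks can be computed in expected time $\lesssim\nu(z)$.*

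*Proof.* The last assertion follows from the previous one, for the same $j$, by Corollary 3.3(1) and (4.1). The case $j=1$ is trivial. Assume the lemma for $j$, and let $d\lesssim 1$ bound the sizes of the sets $D_j(e)$.

To *inspect* a port $e$ of a vertex $a$ means to compute $D_j(e)$, to compare its elements with $a$, and to compute $\operatorname{Up}_j(w)$ for each $w\in D_j(e)$ with $w\prec a$. By induction and (4.1), inspecting all ports of $a$ takes expected time $\lesssim\nu(a)$.

Let $e$ be a port of $z$. Inspecting it produces $\lesssim 1$ *candidates* $(w,y)$, where $w\in D_j(e)$, $w\prec z$ and $y\in\operatorname{Up}_j(w)\setminus\{z\}$. The set $D_{j+1}(e)$ consists of $D_j(e)$ and the vertices $y$ of the candidates that pass the following test: $y\notin N_j(z)$, and $w$ is the $j$-witness for $y,z$ with the least name. In particular, $|D_{j+1}(e)|\lesssim1$.

The test can be performed from either end $a\in\{y,z\}$. Inspect the ports of $a$ in uniformly random order, generated on the fly. Reject as soon as the other end, or a witness with a smaller name, appears in the set $D_j$ of a port. Accept if all ports have been inspected. We run the two versions in alternating steps until one of them stops.

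Suppose that $w$ is the $i$th witness for $y,z$ by name, and let $a$ be the end of smaller weight. The number $g$ of ports of $a$ that contain an earlier witness is at least $(i-1)/d$. A given port is inspected only if none of these $g$ ports precedes it. This has probability at most $1/\max(g,1)\le2d/i$, and it is independent of the time that the inspection takes. So the test takes expected time $\lesssim\min(\nu(y),\nu(z))/i$.

Each candidate $(w,y)$ occurs at exactly one port of $z$, and $y\in N_{j+1}(z)$. Summing over $i\le n$ costs a logarithmic factor, and summing over $y$ gives $\lesssim\nu(z)$ by (4.1). ∎

### 4.2 The Partition

Let $1\le\tau\le n$. A vertex of weight greater than $\tau$ is a *hub*, and all other vertices are *light*. The *boundary* $\partial(x)$ is the set of hubs $z$ such that some path of length at most $r$ from $x$ to $z$ contains no other hub. If $x$ is a hub, then $\partial(x)=\{x\}$.

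**Lemma 4.2 (Partition Lemma).** *There is a random partition $\mathcal P$ of $V$, with an* envelope *$P^+\supseteq P$ for each part $P$, that has the following properties.*

1. *$\mathbb E|\mathcal P|\lesssim n/\tau$.*
2. *$\big|\bigcup_{x\in P}\partial(x)\big|\lesssim1$ for every part $P$.*
3. *Every vertex lies in the envelopes of $\lesssim1$ parts.*
4. *Given $x$, a name for its part and the envelope of that part can be computed with local access in expected time $\lesssim\tau$. The bound holds for every outcome of the random choices that define $\mathcal P$, and successive calls refer to the same outcome. The envelope $V$ is returned as a special symbol.*

*Proof.* Let $x$ be light with $\partial(x)\ne\emptyset$. Let $z(x)$ be the $\prec$-least element of $\partial(x)$. Using a deterministic search, choose a path witnessing $z(x)\in\partial(x)$, and let $y(x)$ be its $\prec$-largest light vertex. The two pieces of this path show that $x\in\operatorname{Cl}(y(x))$ and $z(x)\in\operatorname{Up}_r(y(x))$. Let $e(x)$ be the port of $z(x)$ with $y(x)\in D_r(e(x))$. It can be read off the walk $W(y(x),z(x))$. By Corollary 3.3 and Lemma 4.1, we can compute $z(x)$, $y(x)$ and $e(x)$ in expected time $\lesssim\tau$.

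To *expand* a port $e$ of a hub $z$ means to compute $D_r(e)$, to determine its light elements, and to compute their clusters. Give each port its own infinite random string, and let $\operatorname{cost}(e)$ be the number of steps taken to expand $e$ with this string. Let $\operatorname{cost}(z)$ be the sum over the ports of $z$. By Lemma 4.1, Corollary 3.3(4) and (4.1), we have $\mathbb E\operatorname{cost}(z)\lesssim\nu(z)$.

Arrange the ports of each hub in uniformly random order as the leaves of a balanced binary tree. A *block* is the set of leaves of a maximal subtree whose total cost is at most $\tau$. A port that is in no block has cost more than $\tau$ and is called *expensive*. The parts are the nonempty sets of the following four kinds.

- For each hub $z$, the set $\{z\}$, which is its own envelope.
- The set of all $x$ with $\partial(x)=\emptyset$, with envelope $V$.
- For each block $I$, the set of all $x$ with $e(x)\in I$. Its envelope is the union of the clusters found by expanding the ports in $I$.
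- For each expensive port $e$ and each light $y\in D_r(e)$, the set of all $x$ with $e(x)=e$ and $y(x)=y$. Its envelope is $\operatorname{Cl}(y)$.

(1) A hub $z$ has at most $\operatorname{cost}(z)/\tau$ expensive ports, each giving $\lesssim1$ parts. It has $1+O(\log n)\cdot\operatorname{cost}(z)/\tau$ blocks, because the parent subtree of a block, if there is one, has cost more than $\tau$. Since $\nu(z)>\tau$ for hubs, the expected number of parts is $\lesssim1+\sum_z\nu(z)/\tau\lesssim n/\tau$.

(2) In a part of the last two kinds, all elements $x$ have the same $z(x)=z$. Every $z'\in\partial(x)$ has $\nu(z')\ge\nu(z)$ and is joined to $z$ by a walk of length at most $2r\le R$ with light inner vertices. So $z'\in L_{\nu(z)}(z)$. By Lemma 3.2(3) there are $\lesssim1$ such vertices.

(3) If $v$ lies in an envelope of one of the last two kinds, then this is due to some $y\in\operatorname{Reach}(v)$ and some hub $z\in\operatorname{Up}_r(y)$. There are $\lesssim1$ such pairs, and each determines at most one part.

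(4) Only the last two kinds need an argument. Start at the leaf $e(x)$ and climb the tree. At each node, expand the ports below it, and stop climbing as soon as these expansions take more than $\tau$ steps in total. In time $\lesssim\tau$, this finds the block and its envelope, or shows that $e(x)$ is expensive. In the latter case compute $\operatorname{Cl}(y(x))$.

The random choices are generated on demand and stored. When the position of a port is first needed, we choose a uniformly random unused position. When the port at a position is first needed, we continue reading the adjacency list of the hub in random order until we meet a port without a position. Each skipped port is charged to an earlier request. This simulates a uniformly random order with amortised overhead $\lesssim1$. ∎

## 5 PAC Learning

### 5.1 Learning with a Small Boundary

We first consider distributions whose instances have all their boundaries in one set of $\lesssim1$ hubs. Such a set is still too large for Lemma 2.4. The next lemma provides separators of constant size.

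**Lemma 5.1.** *There are constants $c,h,s$, depending only on $\mathcal G$ and $r$, with the following property. For every $F\in\mathcal G$ and $S\subseteq V(F)$ there is a set $S^+$ with $|S^+|\le c|S|^h$, and for every $x\in V(F)$ there is a set $Y(x)\subseteq S^+$ of size at most $s$ that meets all paths of length at most $r$ from $x$ to $S$. The set $Y(x)$ can be computed deterministically from $F,S,x$ in linear time.*

*Proof.* Take $h$ from the definition of nowhere denseness for $p=r$. For $v\notin S$, greedily collect paths of length at most $r$ from $v$ to $S$ that are disjoint except for $v$. If we obtain $h$ paths, we stop, call $v$ *rich*, and call these paths the *fan* of $v$. Otherwise let $X(v)$ be the set of vertices other than $v$ on the collected paths. Then $|X(v)|<hr$, and $X(v)$ meets every path of length at most $r$ from $v$ to $S$. Let $S^+$ consist of $S$ and the rich vertices.

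Start with $\{x\}$ and repeat the following $r$ times: add $X(v)$ for every member $v\notin S^+$. Let $Y(x)$ be the intersection of the resulting set with $S^+$. It has size at most $s:=(hr+1)^r$ and is found by a bounded number of searches. Along a path of length at most $r$ from $x$ to $S$, we can move from each current vertex $v\notin S^+$ to a later vertex in $X(v)$. Within $r$ moves we arrive in $Y(x)$.

It remains to bound by a constant the number of rich vertices whose fans end in a given $h$-subset of $S$. A fan has at most $hr+1$ vertices, so at most $hr+1$ fans have the same vertex set. If there are sufficiently many fans, the sunflower lemma [7] gives any prescribed number of them whose vertex sets pairwise intersect in one common set $A$. The set $A$ contains the endpoints, and $|A|\le hr+1$. Discard the at most $hr+1$ fans whose centre lies in $A$, and cut each path of the others at its first vertex in $A$. If at least $h2^{hr+1}$ fans remain, then $h$ of them end in the same $h$-subset of $A$. They form a subdivided $K_{h,h}$ with paths of length at most $r$, which is impossible. ∎

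**Lemma 5.2.** *Let $\mathcal D'$ be a distribution on $V^k\times\{0,1\}$. Suppose that there is a set $Z$ with $|Z|\lesssim1$ that contains $\partial(x)$ for every entry $x$ of every instance in the support. Then there are a number $K\lesssim1$ and an algorithm with local access, depending on $\mathcal D'$ only through the bound on $|Z|$, with the following property. Given $2K-1$ examples and one unlabelled instance, drawn independently from $\mathcal D'$, the algorithm predicts the missing label in time $\lesssim\tau$. For every $C\in\mathcal C$, it errs with probability at most $\operatorname{err}_{\mathcal D'}(C)+3\epsilon$.*

*Proof.* Let $(\bar u_1,c_1),\dots,(\bar u_{2K},c_{2K})$ be the examples, with $c_{2K}$ hidden. We first assign a *key* to each instance, without using the labels.

Let $U$ be the set of vertices that can be reached from an entry of some $\bar u_i$ by a path of length at most $r$ with no hub, except possibly its last vertex. Let $F$ be the graph on $U$ formed by the edges of $G[U]$ that have a light end. All hubs in $U$ belong to $Z$.

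Let $m\lesssim1$ bound the sizes of the sets $\operatorname{Reach}(v)$. Call a light vertex $y\in U$ *popular* if, for at least $\epsilon K/(\ell m)$ indices $i$, it lies in $\operatorname{Reach}(x)$ for some entry $x$ of $\bar u_i$. Let $S$ consist of the hubs in $U$ and the popular vertices. Double counting gives
$$|S|\le|Z|+2k\ell m^2/\epsilon .$$
Apply Lemma 5.1 to $F$ and $S$, breaking all ties by name. Let $Y_i$ be the union of the sets $Y(x)$ over the entries $x$ of $\bar u_i$, and let $N_i:=N_r^{G-Y_i}(\bar u_i)$. Take $q^*$ from Lemma 2.4 for sets of size at most $ks$, and put
$$\operatorname{key}_i:=\big(Y_i,\operatorname{ltp}_{q^*}(\bar u_i/Y_i)\big).$$
The number of distinct keys is $O((|S^+|+1)^{ks})$. It is thus at most some $M\lesssim1$ *that does not depend on $K$*. We choose $K:=\lceil2(M+1+\ln(1/\epsilon))/\epsilon^2\rceil$. Note that permuting the examples only permutes their keys.

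*Claim 1. Every path of length at most $r$ in $G-Y_i$ that starts at an entry of $\bar u_i$ is a path in $F-S$.*

*Proof.* Up to its first hub, such a path lies in $F$. If it contained a hub or a vertex of $S$, then its segment up to the first such vertex would be a path in $F$ to $S$ that avoids $Y_i$. This contradicts the choice of $Y_i$. ⌟

*Claim 2. For every $C\in\mathcal C$ there is a function $f^*$ from keys to $\{0,1\}$ with $f^*(\operatorname{key}_i)=C(\bar u_i)$ for all but at most $\epsilon K$ indices $i$.*

*Proof.* By Lemma 2.4, it suffices to bound the number of $i$ for which $N_i$ contains a parameter $v$ of $C$. For such an $i$, take a path of length at most $r$ in $G-Y_i$ from an entry $x$ of $\bar u_i$ to $v$. Its $\prec$-largest vertex $y$ lies in $\operatorname{Reach}(x)\cap\operatorname{Reach}(v)$. By Claim 1, $y$ is a light vertex of $U$ that is not popular. There are at most $\ell m$ choices for $y$, and each accounts for fewer than $\epsilon K/(\ell m)$ indices. ⌟

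For a function $f$ from keys to $\{0,1\}$, let $e_1(f)$ and $e_2(f)$ be its error rates on the first and the last $K$ examples. The algorithm chooses $\hat f$ minimising $e_1$, by a majority vote for each key with ties resolved to $0$. It returns $\hat f(\operatorname{key}_{2K})$. By symmetry among the last $K$ examples, its error probability is $\mathbb E\,e_2(\hat f)$.

Swap the examples $i$ and $K+i$ with probability $1/2$, independently for each $i\le K$. This preserves the distribution of the sample and the key of each example. For a fixed sample and a fixed $f$, the difference $e_1(f)-e_2(f)$ after swapping is an average of $K$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, the probability that $|e_1(f)-e_2(f)|>\epsilon$ for some $f$ is at most $2^{M+1}\exp(-\epsilon^2K/2)\le\epsilon$. With Claim 2 we get
$$\mathbb E\,e_2(\hat f)\le\mathbb E\,e_1(\hat f)+2\epsilon\le\mathbb E\,e_1(f^*)+2\epsilon\le\operatorname{err}_{\mathcal D'}(C)+3\epsilon .$$

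It remains to bound the running time. Corollary 3.3(3) with $\beta=\tau$, applied to every light entry $x$, yields $F$ in time $\lesssim\tau$. It also yields the light elements of $\operatorname{Reach}(x)$: in $R$ rounds, compute for each light $y\in L_\tau(x)$ the $\prec$-least possible maximum of a light walk of length at most $R$ from $x$ to $y$. So we obtain $S$ and the sets $Y_i$, and by Claim 1 the sets $N_i$.

To find $B[N_i\cup Y_i]$, observe that the entries in $N_i$ of a tuple of a relation form a clique. Apart from the $\prec$-least one, they are among its at most $m$ larger neighbours. Hence $\lesssim|N_i|+1$ relation queries suffice. Finally, mark the entries of $\bar u_i$ and the elements of $Y_i$ by unary relations, and compute the type with Theorem 2.3 for $\alpha=\gamma$. This takes time $\lesssim\tau$. ∎

### 5.2 The Learning Algorithm

*Proof of Theorem 1.2.* Let $\tau:=\lceil n^{k/(k+1)}\rceil$. Let $N_0\lesssim n/\tau$ and $m_0\lesssim1$ be the bounds in Lemma 4.2(1) and (3), and let $N:=N_0/\epsilon$. A *cell* is a product $Q=P_1\times\dots\times P_k$ of parts, and its envelope is $Q^+:=P_1^+\times\dots\times P_k^+$. By Lemma 4.2(2), we can apply Lemma 5.2, with one common $K$, to $\mathcal D$ conditioned on any cell of positive probability. Put
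$$t:=\lceil2KN^k/\epsilon^2\rceil\lesssim(n/\tau)^k\le\tau .$$
Figure 1 shows the prediction algorithm.

> **Algorithm $\mathfrak P$**
>
> *Input:* a sequence $T$ of $t$ examples, an instance $\bar u$, local access to $B$
>
> 1. Compute the name of the cell $Q\ni\bar u$ and the $k$ factors of $Q^+$.
> 2. Let $T'$ be the empty sequence.
> 3. For each $(\bar u',c)$ in $T$ with $\bar u'\in Q^+$:
>    - Compute the cell of $\bar u'$. If it is $Q$, append $(\bar u',c)$ to $T'$.
>    - If $|T'|=2K-1$, return the prediction of Lemma 5.2 for $T'$ and $\bar u$.
> 4. Return $0$.

*Figure 1: The prediction algorithm.*

Let $\mu$ be the distribution of instances. Call a cell *good* if
$$\mu(Q)\ge\epsilon/N^k\qquad\text{and}\qquad\mu(Q)\ge\epsilon\,\mu(Q^+)/m_0^k .$$
With probability at least $1-\epsilon$ there are at most $N$ parts. In this case, since $\sum_Q\mu(Q^+)\le m_0^k$, the cells that are not good have total mass at most $2\epsilon$.

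First imagine that $T$ is infinite. Given the partition and $Q$, the test example and the examples in $T'$ are independent samples from $\mathcal D$ conditioned on $Q$. Apply Lemma 5.2 in every cell with the same optimal concept, whose error we denote by $\mathrm{opt}$. Averaging over the cells shows that this idealised algorithm errs with probability at most $\mathrm{opt}+3\epsilon$.

Suppose that $Q$ is good. The expected number of examples read is at most $2K/\mu(Q)\le\epsilon t$. So $t$ examples suffice, except with probability $\epsilon$. The expected number of examples read that lie in $Q^+$ is at most $2K\mu(Q^+)/\mu(Q)\lesssim1$. Each of these costs expected time $\lesssim\tau$, and each other example costs only $k$ dictionary lookups. So the expected running time is at most some $\tau'\lesssim\tau$. We abort $\mathfrak P$ after $\tau'/\epsilon$ steps and return $0$, which adds at most $\epsilon$ to the error probability. Altogether, $\mathfrak P$ always stops in time $\lesssim\tau$ and errs with probability at most $\mathrm{opt}+8\epsilon$.

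A hypothesis $H$ is described by $T$ and a string of $\lceil\tau'/\epsilon\rceil$ random bits. It is evaluated by running $\mathfrak P$ from scratch with these bits. Thus $H$ is a function, and $\mathbb E\operatorname{err}_{\mathcal D}(H)\le\mathrm{opt}+8\epsilon$. By Markov's inequality,
$$\Pr\big(\operatorname{err}_{\mathcal D}(H)\ge\mathrm{opt}+9\epsilon\big)\le\frac{\mathrm{opt}+8\epsilon}{\mathrm{opt}+9\epsilon}\le1-\frac\epsilon{10}.$$
The learner generates $L:=\lceil(10/\epsilon)\ln(2/\delta)\rceil$ independent hypotheses. It evaluates them on $\lceil\epsilon^{-2}\ln(4L/\delta)\rceil$ fresh examples and returns one with the fewest errors. With probability at least $1-\delta$, one of the hypotheses has error below $\mathrm{opt}+9\epsilon$ and, by Hoeffding's inequality, all estimates are accurate to within $\epsilon$. The returned hypothesis then has error at most $\mathrm{opt}+11\epsilon$.

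Replace $\epsilon$ by $\epsilon/11$. The total time is $O\big(\tau(n^\gamma/\epsilon)^a\log^2(2/\delta)\big)$, where $a\ge1$ does not depend on $\gamma$. It remains to choose $\gamma\le\eta/a$. ∎

## 6 Lower Bounds

We treat training and one evaluation as a single algorithm. A *$t$-predictor* receives $t$ labelled examples and one further instance, all drawn independently. It makes at most $t$ queries and outputs a label. If the examples are labelled by the concept to be learned, then a learner with running time $t/2$ yields a $t$-predictor that errs with probability at most $\epsilon+\delta$.

### 6.1 Trees

*Proof of Theorem 1.3.* Fix an integer $g>\max(6,3/\eta)$. Let $b$ be a large integer, and put $M:=b^g$ and $t:=\lfloor M^{k/(k+1)}/b^3\rfloor$.

Take $k$ independent random rooted trees. Each has $b^{g-j}$ *nodes* on level $j$, for $0\le j\le g$. The parent maps between consecutive levels are independent and uniformly distributed among the $b$-to-one maps. Every node has an independent random bit. The *value* of a node is the sum modulo $2$ of its own bit and the bits of its ancestors. An instance consists of a uniformly random leaf (a node on level $0$) from each tree. Its label is the sum modulo $2$ of the $k$ values.

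We encode this in a coloured tree $B$. A node $v$ on level $j$ gets $b^j$ private neighbours, its *connectors*. One of them, chosen uniformly at random, is *special*. The special connector is red exactly if the bit of $v$ is $1$, and for $j<g$ it is adjacent to the parent of $v$. The only other edges form a path through the $k$ roots. Further colours distinguish nodes from connectors and record the levels. Names are fixed in advance, and adjacency lists are sorted by name.

The label is then defined by a first-order formula that depends only on $k$ and $g$. Moreover $n=\Theta(M)$, so $t=\Theta(n^{k/(k+1)-3/g})$. It suffices to show that, for large $b$, every $t$-predictor errs on the random tree $B$ with probability at least $2/5$.

**The game.** Number the instances $0,\dots,t$, where $0$ is the test instance. The $i$th entry of instance $a$ is a *slot* $(a,i)$, placed at a leaf of tree $i$. We give the predictor extra information by *opening* nodes. Opening $w$ reveals its subtree, the positions of all slots in it, and the bits and special connectors of all proper descendants of $w$. If $w$ is on level $j$, the opening has *size* $b^j$. A *top node* is a revealed node whose parent is not revealed.

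At the start, as long as some slot has an unrevealed position, we open the leaf of the first such slot. After that, whenever a query involves a connector of a top node $v$, we *probe* it, that is, we reveal whether it is special. If it is, we open the parent of $v$. The predictor only ever sees revealed nodes and their connectors. So every query is answered by the revealed information after at most two probes.

We abandon the game just before the total size of the openings would exceed $\Lambda:=10tb^2$. For large $b$ we have $\Lambda\le M/2$, so no root is ever opened.

We first analyse the *null experiment*, in which the labels $c_0,\dots,c_t$ are replaced by fair coins independent of everything else.

*Claim 1. For large $b$, the game is abandoned with probability at most $1/10$.*

*Proof.* Let $v$ have $d$ connectors. The $i$th distinct probe at $v$ succeeds with conditional probability $1/(d-i+1)$, and success calls for an opening of size $bd$. The numbers $d/(d-i+1)$, for $1\le i\le d$, increase with $i$ and have average at most $1+\ln M$. So the first $s$ of them sum to at most $s(1+\ln M)$. Hence the expected total size of the openings called for is at most $k(t+1)+2tb(1+\ln M)\le tb^2$. Apply Markov's inequality. ⌟

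At any time, the slots in tree $i$ are divided into *classes*. The slots below one top node form a class, and each slot with unrevealed position forms a class by itself. An opening starts from one class $A$ and merges it with a set $X$ of other classes.

*Claim 2. Given the history up to an opening of size $b^j$, each class other than $A$ belongs to $X$ with probability at most $2b^j/M$.*

*Proof.* At most $M/2$ leaves are revealed, so the number $N$ of unrevealed nodes on level $j$ of this tree is at least $M/(2b^j)$. For $j=0$, the slots with unrevealed positions are independent and uniform on these $N$ leaves, and the claim follows.

Let $j\ge1$, and suppose that we open the parent of the top node $v$. Given the history, the remaining parent maps are independent uniform $b$-to-one maps onto the unrevealed nodes. Another top node $u$ can be absorbed only if its level is below $j$ and its ancestor on level $j-1$, possibly $u$ itself, has the same parent as $v$. This ancestor differs from $v$, has an unrevealed parent, and is determined by the maps on lower levels. The probability is therefore $(b-1)/(bN-1)\le1/N$. ⌟

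For $J\subseteq[k]$, let $\mathcal E_J$ be the set of all $E\subseteq\{0,\dots,t\}$ such that, for each $i\in J$, every class in tree $i$ contains an even number of slots $(a,i)$ with $a\in E$. This is a vector space over $\mathbb F_2$, and it can only grow during the game. Let $d_J$ be its final dimension. Then $d_\emptyset=t+1$, and for $J\ne\emptyset$ the space is initially trivial.

*Claim 3. For $J\ne\emptyset$ we have $\mathbb E\,d_J\le\frac{2\Lambda}M\sum_{i\in J}\mathbb E\,d_{J\setminus\{i\}}$.*

*Proof.* Only an opening in a tree $i\in J$ can change $\mathcal E_J$. Consider one of size $b^j$. Just before it, map each $E\in\mathcal E_{J\setminus\{i\}}$ to its vector of parities on the classes of tree $i$. This map is linear, and its kernel is $\mathcal E_J$. Let $\mathcal W$ be the space of vectors of even weight in its image. Merging $A$ with $X$ increases $\dim\mathcal E_J$ by the dimension of the subspace $\mathcal W_X\subseteq\mathcal W$ of vectors supported in $X\cup\{A\}$.

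A vector of even weight is determined by its coordinates other than $A$. So we can choose a set $I$ of $\dim\mathcal W$ classes, not containing $A$, such that restriction to $I$ is injective on $\mathcal W$. Then $\dim\mathcal W_X\le|I\cap X|$. The set $I$ depends only on the history. By Claim 2, the expected increase is at most $2b^j/M$ times the current dimension of $\mathcal E_{J\setminus\{i\}}$. This dimension is at most $d_{J\setminus\{i\}}$, and the sizes of all openings sum to at most $\Lambda$. ⌟

By induction on $|J|$,
$$\mathbb E\,d_{[k]}\le k!\,(2\Lambda/M)^k(t+1)=O\big(b^{2k}t^{k+1}/M^k\big)=O(b^{-k-3}).$$
Call a run *clean* if it is not abandoned and $d_{[k]}=0$. For large $b$, a run of the null experiment is clean with probability at least $4/5$. Since $c_0$ is independent of the run, with probability at least $2/5$ the run is clean and its output differs from $c_0$.

Now return to the true labels. Fix the coins of the predictor, a label vector $(c_0,\dots,c_t)$, and the information revealed in a clean run with these coins and labels. Condition only on the event that the trees and instances agree with this information. No bit of a top node has been revealed, and no top node is an ancestor of another. So the values of the top nodes are independent fair coins. Each true label is a known constant plus the sum of the values of the $k$ top nodes above the instance.

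The condition $d_{[k]}=0$ says precisely that these $t+1$ linear forms are linearly independent. So the true labels equal $(c_0,\dots,c_t)$ with conditional probability $2^{-(t+1)}$, just as in the null experiment. Hence every clean run, together with its label vector, has the same probability in both experiments. The predictor therefore errs with probability at least $2/5$. ∎

### 6.2 Somewhere Dense Classes

*Proof of Theorem 1.4.* By the bipartite Ramsey theorem, there is a length $l$ such that $\mathcal G$ contains every $K_{h,h}$ with all edges replaced by paths of length exactly $l$. As $\mathcal G$ is subgraph-closed, it contains every loopless multigraph with all edges replaced by paths of length $2l$. By colouring the inner vertices of these paths, we can encode multigraphs with coloured edges.

Let $p\ge2$, $A:=\mathbb Z_p^2$ and $N:=p^2$, and let $\pi$ be a permutation of $A$. We build a multigraph with five colours of vertices: the elements of $\mathbb Z_p$, and vertices $x_a,y_a,z_a,s_a$ for each $a=(a^1,a^2)\in A$. Each of these four vertices is joined to $a^1$ in colour 1 and to $a^2$ in colour 2. In addition, $s_a$ is joined to $a^1+a^2$ in colour 3, and $y_a$ is joined to $z_{\pi(a)}$ in colour 4. Let $B_\pi$ be the encoding of this multigraph. It has $\Theta(N)$ vertices and edges.

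The vertices $s_a$ make addition in $\mathbb Z_p$ definable. So there is a formula $\varphi(x)$, independent of $p$ and $\pi$, that holds at $x_a$ exactly if
$$a\in\Delta(\pi):=\{\pi(u)-u\mid u\in A\}.$$
Name the inner vertices of the path from $y_u$ to $z_{\pi(u)}$ by $u$ and their position, and put the last edge of this path last in both adjacency lists. Then each query can be answered by looking up at most one pair $(u,\pi(u))$, from its first or from its second component.

Let $\pi$ be uniformly random. Let the test instance be $x_{a_0}$ and the training instances $x_{a_1},\dots,x_{a_t}$, with the $a_i$ independent and uniform. Suppose that a $t$-predictor errs with probability $\theta\le1/50$.

Choose a further independent uniform $u\in A$, and let $u':=\pi^{-1}(u+a_0)$. Obtain $\pi'$ from $\pi$ by exchanging the values at $u$ and $u'$. Then $a_0\in\Delta(\pi')$. Run the predictor on $B_\pi$ and on $B_{\pi'}$ with the same instances and coins.

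The sets $\Delta(\pi)$ and $\Delta(\pi')$ differ in at most four elements, and these are independent of $a_1,\dots,a_t$. So some training label differs with probability at most $4t/N$. Given $\pi$, the instances and the coins, both $u$ and $u'$ are uniform. So the first run looks up the pair of $u$ or of $u'$ with probability at most $2t/N$. Thus the two runs have the same output, except with probability $6t/N$.

Let $f(\sigma,a)$ be the number of $w\in A$ with $\sigma(w)=w+a$. Given $a_0$ and $u$, the permutation $\pi'$ is uniform among those that map $u$ to $u+a_0$. So the distribution of $(\pi',a_0)$ has density $f$ with respect to the uniform distribution. Under the uniform distribution, $f$ is distributed like the number of fixed points of a random permutation. Hence $\mathbb Ef^2=2$ and $\Pr(f=0)\ge1/3$. By the Cauchy–Schwarz inequality, the second run errs with probability at most $\sqrt{2\theta}$.

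If $f(\pi,a_0)=0$ and the outputs agree, then one of the two runs errs. Therefore
$$\frac13\le\frac{6t}N+\theta+\sqrt{2\theta}\le\frac{6t}N+0.22 ,$$
which gives $t\ge N/60=\Omega(n)$. ∎

## 7 Conclusions

For subgraph-closed classes, sublinear learning of first-order concepts with local access is possible exactly on the nowhere dense ones. On every nowhere dense class that contains all trees, the optimal exponent for $k$-ary concepts is $k/(k+1)$. The dividing line is the same as for first-order model checking [11], but here it needs no assumption from complexity theory.

The algorithm is not practical. Its constants, and the degree of its polynomial dependence on $1/\epsilon$, grow rapidly with the quantifier rank and depend on the class. We do not know whether the factor $n^\eta$ can be made polylogarithmic on planar graphs.

Two extensions seem worth pursuing. The first is monadic second-order logic on classes of bounded tree width. Small separators exist there, but our weights and augmentations rely on a bounded radius. The second concerns dense hereditary classes, where a structure is more naturally accessed through its adjacency matrix. For which of these classes can first-order concepts be learned with $o(n)$ examples and $o(n^2)$ queries?
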